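# Efficient and Optimal High-Probability Regret with Two or More Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player who follows a single expert in each round has to randomize, so its regret is a random variable. Since Cover's work, optimal strategies have been sought for the mean of this variable. We solve the minimax problem for its tail. With two experts, costs in $[0,1]$, an adaptive adversary and $T=2h-1$ rounds, the least possible probability of regret at least $r$ is exactly $\binom{2h}{h+r}/\binom{2h}{h}$ for every positive integer $r$. A strategy using $O(1)$ arithmetic operations per round attains this value. For fixed $\delta$, the optimal regret at confidence $1-\delta$ is therefore $\sqrt{(T/2)\ln(1/\delta)}+O(1)$.

The exact solution extends to unequal regret budgets. For any number of experts, with budgets $r_1\le\dots\le r_n$, the optimal failure probability is $\exp(-(2+o(1))r_1r_2/T)$ whenever $r_2\ll T$ and $r_j\gg\sqrt{T\ln j}$ for all $j\ge2$. The last condition is necessary up to a constant factor.

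**Keywords:** experts, Cover, high probability, minimax, Pareto frontier

## 1 Introduction

In *prediction with expert advice*, a player and an adversary meet for $T$ rounds. In every round the player selects one of $n$ experts, while the adversary assigns each expert a cost in $[0,1]$. All costs are then revealed, and the player pays for the expert it selected. The *regret* to an expert is the amount by which the player's total cost exceeds that expert's. A deterministic player can be forced into linear regret, so the selection must be random. We call the resulting random variable the *realized regret*.

The usual way to control it has two steps. One first minimizes the regret of the player's mixed strategies, and then bounds the sampling error by the Hoeffding–Azuma inequality. For multiplicative weights this gives regret at most $\sqrt{(T/2)\ln n}+\sqrt{(T/2)\ln(1/\delta)}$ with probability $1-\delta$ (Cesa-Bianchi and Lugosi, 2006, Chapter 4).

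The first step has received much attention. The optimal leading constant is known for three, four and five experts (Abbasi-Yadkori et al., 2017; Bayraktar et al., 2020; Calder and Drenska, 2026a), and the structure behind those solutions fails from six experts on (Calder and Drenska, 2026b). These results do not give the best guarantee on what the player actually pays in one run of the game.

### 1.1 The Case of Two Experts

Cover (1967) showed that the optimal expected regret with two experts is $\sqrt{T/2\pi}+O(1)$. Greenstreet, Harvey and Portella (2022) attained this bound for costs in $[0,1]$ in constant time per round, using the continuous-time approach of Harvey et al. (2020). One of their aims was to avoid random rounding of the costs, which makes the guarantee hold only on average. The same issue returns when a single expert is drawn from their distribution, and that is our starting point.

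One may also allow a different amount of regret to each expert. Koolen (2013) determined the achievable pairs for expected regret, and Zhang and Ramdas (2026) attain such trade-offs efficiently up to $O(\log T)$. In expectation, protecting one expert is almost free: regret $O(1)$ to it is compatible with regret $O(\sqrt{T\ln T})$ to the other (see Even-Dar et al., 2008; Sani et al., 2014).

**Known result** (Cover, 1967; Greenstreet et al., 2022; with Hoeffding–Azuma): With two experts, the realized regret can be kept below $\sqrt{T/2\pi}+\sqrt{(T/2)\ln(1/\delta)}+O(1)$ with probability $1-\delta$.

**Our contribution:**

1. We find the exact minimax tail of the realized regret with two experts, with optimal strategies for both sides (Theorem 5). The regret stays below $\sqrt{((T+3)/2)\ln(1/\delta)}$ with probability $1-\delta$, so Cover's term disappears at every confidence level. For fixed $\delta$ this is optimal up to $O(1)$.
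2. Regret budgets $a$ and $b$ are achievable essentially when $ab\ge (T/2)\ln(1/\delta)$ (Corollary 6). Constant realized regret to one expert thus forces *linear* regret to the other.
3. For equal budgets, making the adversary oblivious lowers the optimal failure probability by at most a universal constant factor (Theorem 7).
4. For any number of experts, we determine the exponent of the optimal failure probability with its sharp constant. It depends only on the product of the two smallest budgets, and it is attained in $O(n)$ time per round (Theorem 8).

We know of no earlier exact minimax result for the tail of the realized regret. The closest earlier idea is due to Luo and Schapire (2014, Section 3.4), who apply a potential directly to realized regrets and obtain $\sqrt{2T\ln(n/\delta)}$. Our sampling probabilities have the reciprocal form familiar from log-barrier methods (Foster et al., 2016). A product law for regret budgets is known for expected regret under *bandit* feedback (Lattimore, 2015); here it arises with full information.

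The binomial ratio in our formula is the classical law of the maximum of a lattice bridge (Gnedenko and Korolyuk, 1951). Its Rayleigh limit also appears in greedy guessing of a shuffled two-colour deck (Kuba et al., 2009). Our lower bound shows that this law governs *every* guessing strategy.

**Text organization:** Section 2 defines the game. Section 3 explains how a continuous-time problem suggests the solution, and Section 4 proves it. Section 5 treats oblivious adversaries and Section 6 treats $n$ experts. Two technical proofs appear in the appendices.

## 2 Prediction with Expert Advice and Realized Regret

In round $t$, the adversary chooses $\ell_t\in[0,1]^n$ and the player chooses $I_t\in[n]$. The two choices are independent given the history $\mathcal F_{t-1}$, which includes all earlier costs and all earlier random draws of the player. Set
$$R_t(i):=\sum_{s=1}^t\big(\ell_s(I_s)-\ell_s(i)\big),\qquad \operatorname{Regret}(t):=\max_i R_t(i).$$
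Given **budgets** $r_1,\dots,r_n>0$, the player **fails** if $R_T(i)\ge r_i$ for some $i$. The value of the game is
$$V_T(r_1,\dots,r_n):=\inf_{\text{player}}\ \sup_{\text{adversary}}\ \Pr(\text{the player fails}).$$
The player knows $T$ and the budgets.

### 2.1 Restricted Adversaries

We write $V_T^{\rm bin}$ for the value when all costs lie in $\{0,1\}$, and $V_T^{\rm obl}$ for the value when the cost sequence is fixed in advance. Both are at most $V_T$. All three values are nonincreasing in the budgets. They are nondecreasing in $T$, because the adversary can append rounds in which every cost is zero.

### 2.2 The Remaining Budgets

With two experts and initial budgets $(a,b)$, the **remaining budgets** are $a_t:=a-R_t(1)$ and $b_t:=b-R_t(2)$. A budget is **exhausted** when it is at most zero. With $y_t:=\ell_t(2)-\ell_t(1)\in[-1,1]$, we have
$$(a_t,b_t)=\begin{cases}(a_{t-1},\ b_{t-1}+y_t)&\text{if } I_t=1,\\ (a_{t-1}-y_t,\ b_{t-1})&\text{if } I_t=2.\end{cases}\tag{1}$$
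The difference $b_t-a_t$ depends only on the costs. For equal initial budgets it is the signed gap, which is the state used by Cover's algorithm. The sum $a_t+b_t$ records how the player's own draws turned out.

## 3 A Continuous-Time Problem

This section is motivation, and no proof depends on it.

Suppose that in state $(a,b)$ the player follows expert 1 with probability $b/(a+b)$. By (1), the product $X=ab$ changes by $ay$ with that probability, and by $-by$ otherwise. For every choice of $y$,
$$\mathbb E[\Delta X]=0,\qquad \mathbb E[(\Delta X)^2]=y^2X.$$
The adversary therefore cannot give $X$ a drift. When $|y|=1$, the continuous analogue is $dX=\sqrt X\,dB$, where $B$ is a Brownian motion. This is the branching diffusion of Feller (1951), which reaches zero by time $T$ with probability $e^{-2X_0/T}$.

This suggests that the value of the game is close to $e^{-2ab/T}$. We next find a discrete counterpart of this function that solves the game exactly.

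## 4 From Continuous to Discrete Time

### 4.1 A Discrete Potential

For an integer $m\ge0$ and real $x\in[-1,m+1]$, let
$$\binom mx:=\frac{m!}{\Gamma(x+1)\Gamma(m-x+1)},$$
with $1/\Gamma(0)=0$. This function is symmetric about $m/2$, and it is positive and log-concave on $(-1,m+1)$. Hence it is nonincreasing in $|x-m/2|$. For $|a+b|\le m+2$ and $|a-b|<m+2$, define
$$U_m(a,b):=\binom{m}{(m-a-b)/2}\bigg/\binom{m}{(m+a-b)/2}.$$
Since $ab\le0$ implies $|a+b|\le|a-b|$,
$$U_m(a,b)\ge1\quad\text{whenever } ab\le0.\tag{2}$$

**Lemma 1.** *If $a,b>0$ and $a+b\le m$, then*
$$\exp\Big(-\frac{2ab}{m+1-a-b}\Big)\le U_m(a,b)\le\exp\Big(-\frac{2ab}{m+2}\Big).$$

*Proof.* With $N:=(m-a-b)/2$,
$$-\ln U_m(a,b)=\ln\frac{\Gamma(N+1)\Gamma(N+a+b+1)}{\Gamma(N+a+1)\Gamma(N+b+1)}=\int_0^a\!\!\int_0^b(\ln\Gamma)''(N+1+u+v)\,dv\,du .$$
For $z\ge1$, comparison with integrals shows that $(\ln\Gamma)''(z)=\sum_{k\ge0}(z+k)^{-2}$ lies between $1/z$ and $1/(z-\frac12)$. The double integral is therefore at most $ab/(N+\frac12)$. By Jensen's inequality for $1/z$, it is at least $ab/(N+1+\frac{a+b}2)$. ∎

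### 4.2 A Lower Bound from a Shuffled Deck

Let $a,b\ge1$ and $N\ge0$ be integers, and put $M:=2N+a+b$. Form a deck with $N+a$ cards of type 1, carrying the cost vector $(0,1)$, and $N+b$ cards of type 2, carrying $(1,0)$. The adversary shuffles the deck uniformly and deals one card per round.

**Proposition 2.** *For every player, the probability that a budget is exhausted at some time is exactly $U_M(a,b)$. If this happens, it happens within the first $M-1$ rounds.*

*Proof.* At any moment, let $k_1$ and $k_2$ count the undealt cards of each type, and let $m:=k_1+k_2$. Let $\nu$ be $N$ minus the number of rounds so far in which the player paid zero. By (1) and induction, the remaining budgets are $k_1-\nu$ and $k_2-\nu$.

Stop at the first time that $\nu=-1$ or $\nu=\min\{k_1,k_2\}$. The first event occurs only in a round where the player pays zero, and the second only in a round where it pays one. In the first case no budget is ever exhausted, because $k_1,k_2\ge0>\nu$ from then on. In the second case a budget has just been exhausted. Before stopping we have $k_1,k_2\ge1$, so we stop within $M-1$ rounds.

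Consider $Y:=\binom m\nu/\binom m{k_1}$. It starts at $U_M(a,b)$, and it equals $0$ in the first stopping case and $1$ in the second. If the player selects expert 1 before stopping, the next value of $Y$ has conditional mean
$$\frac{k_1}m\cdot\frac{\binom{m-1}{\nu-1}}{\binom{m-1}{k_1-1}}+\frac{k_2}m\cdot\frac{\binom{m-1}{\nu}}{\binom{m-1}{k_1}}=\frac{\binom{m-1}{\nu-1}+\binom{m-1}{\nu}}{\binom m{k_1}}=Y.$$
The same holds for expert 2 by symmetry. The stopped process is thus a martingale, and the claim follows by optional stopping. ∎

### 4.3 An Optimal Strategy for General Costs

The strategy $\mathcal A_M$ stores the remaining budgets $(a,b)$ and a counter $m$, initially equal to $M$. Until a budget is exhausted, it does the following in each round.

> 1. If $a+b\le m$, follow expert 1 with probability $b/(a+b)$ and expert 2 otherwise.
> 2. If $a+b>m$, follow an expert whose remaining budget is smallest.
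> 3. Update $(a,b)$ by (1). If the two costs differ, decrease $m$ by one.

Afterwards it plays arbitrarily. The next lemma shows that step 1 has no discretization error to pay for, even with fractional costs.

**Lemma 3.** *Let $a,b>0$, let $m\ge a+b$ be an integer, and let $y\in[-1,1]$. Then*
$$\frac b{a+b}\,U_{m-1}(a,b+y)+\frac a{a+b}\,U_{m-1}(a-y,b)\le U_m(a,b).$$

*Proof.* Set
$$p:=\frac b{a+b},\qquad s:=\frac{1+y}2,\qquad x_\pm:=\frac{m\pm(a+b)}2,\qquad x:=\frac{m+a-b}2 .$$
Then $s\in[0,1]$, $\;0\le x_-<x<x_+\le m$, and $x=px_-+(1-p)x_+$. On $[0,m]$ define
$$\varphi(z):=\binom{m-1}{z-s}\bigg/\binom mz ,$$
and note that $\varphi(x)>0$. The symmetry of the binomial coefficients gives
$$U_{m-1}(a,b+y)=U_m(a,b)\frac{\varphi(x_-)}{\varphi(x)},\qquad U_{m-1}(a-y,b)=U_m(a,b)\frac{\varphi(x_+)}{\varphi(x)} .$$
The claim is therefore $p\varphi(x_-)+(1-p)\varphi(x_+)\le\varphi(x)$. It suffices to prove that $\varphi$ is concave.

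With $h_s(z):=\Gamma(z+1)/\Gamma(z+1-s)$, we have
$$\varphi(z)=\tfrac1m\,h_s(z)\,h_{1-s}(m-z).$$
Here $h_0(z)=1$ and $h_1(z)=z$. For $0<s<1$ we have the standard representation
$$h_s(z)=\frac{s}{\Gamma(1-s)}\int_0^1\big(1-u^{z+1-s}\big)\,u^{s-1}(1-u)^{-s-1}\,du .$$
To check it, observe that $su^{s-1}(1-u)^{-s-1}$ is the derivative of $u^s(1-u)^{-s}$, integrate by parts, and evaluate the resulting Beta integral.

Every $h_s$ is thus nonnegative, nondecreasing and concave on $[0,\infty)$. So $\varphi=fg$, where $f,g$ are nonnegative and concave, $f$ is nondecreasing and $g$ is nonincreasing. Each term of $(fg)''=f''g+2f'g'+fg''$ is nonpositive. ∎

**Proposition 4.** *Assume one of the following.*

* *(i) $M=T+1$, with arbitrary budgets $a,b>0$ and arbitrary costs.*
* *(ii) $M=T$, the costs are binary, and $a,b$ are positive integers with $a+b\equiv M \pmod 2$.*

*Under $\mathcal A_M$ there is a nonnegative adapted process $(W_t)$ with*
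$$\mathbb E[W_t\mid\mathcal F_{t-1},\ell_t]\le W_{t-1},$$
*such that $W_T=1$ if a budget is exhausted at any time. Its initial value is $U_M(a,b)$ if $a+b\le M$, and $0$ otherwise. In particular, a budget is exhausted with probability at most $W_0$.*

*Proof.* Let $m_t$ be the counter after round $t$. Call a state with positive budgets *active* if $a_t+b_t\le m_t$, and *safe* otherwise. While the state is active, set $W_t:=U_{m_t}(a_t,b_t)$. At the first state that is not active, fix $W$ permanently at $0$ if that state is safe, and at $1$ otherwise.

Only one budget changes per round. By (2), the value of $W_t$ following an active state is therefore always at most $U_{m_t}(a_t,b_t)$. Rounds with equal costs leave the state unchanged, and Lemma 3 gives the supermartingale inequality in the other rounds.

It remains to show that no budget is exhausted after a safe state. Let $\tau:=T-t$. Under (i) we have $m_t\ge\tau+1$. Under (ii) we have $m_t\ge\tau$, and $a_t+b_t-m_t$ is even. In both cases a safe state satisfies $a_t+b_t>\tau+1$.

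If a round remains, the larger budget thus exceeds 1. Step 2 changes only that budget, and by at most 1, so both budgets stay positive. The quantity $a_t+b_t-m_t$ cannot decrease, so the next state is safe as well. ∎

### 4.4 The Value of the Game

**Theorem 5.** *Let $a,b$ be positive integers with $a+b\le T+1$, and let $M\in\{T,T+1\}$ have the parity of $a+b$. Then*
$$V_T^{\rm bin}(a,b)=U_M(a,b)=\binom{M}{(M-a-b)/2}\bigg/\binom{M}{(M+a-b)/2},$$
*and $\mathcal A_M$ is optimal. If $M=T+1$, the same formula and strategy are optimal for costs in $[0,1]$. If $M=T$, then $U_T(a,b)\le V_T(a,b)\le U_{T+1}(a,b)$.*

*For all real $a,b>0$ and costs in $[0,1]$, the strategy $\mathcal A_{T+1}$ fails with probability at most $\exp(-2ab/(T+3))$. It never fails if $a+b>T+1$.*

*Proof.* The upper bounds follow from Proposition 4 and Lemma 1. For the lower bound, the adversary deals from the deck of Section 4.2 until a budget is exhausted, and then assigns zero costs. Since $M-1\le T\le M$, Proposition 2 shows that every player fails with probability exactly $U_M(a,b)$. ∎

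Taking $T=2h-1$ and $a=b=r$ gives the formula in the abstract.

**Corollary 6.** *Let $\delta\in(0,1)$ and $L:=\ln(1/\delta)$.*

* *(i) If $a,b>0$ and $2ab\ge(T+3)L$, then $V_T(a,b)\le\delta$.*
* *(ii) If $a,b$ are positive integers and $V_T(a,b)\le\delta$, then $2ab\ge(T+1-a-b)L$.*
* *(iii) The optimal regret at confidence $1-\delta$ satisfies*
$$\sqrt{\frac{TL}2}-\frac L2-1\ \le\ \inf\{r>0:V_T(r,r)\le\delta\}\ \le\ \sqrt{\frac{(T+3)L}2}.$$

*Proof.* Part (i) is contained in Theorem 5, and it gives the upper bound in (iii). Part (ii) is trivial if $a+b>T$, and otherwise follows from Theorem 5 and Lemma 1. If $V_T(r,r)\le\delta$, then (ii) with $a=b=\lceil r\rceil$ gives $(\lceil r\rceil+L/2)^2\ge TL/2$. ∎

## 5 Oblivious Adversaries

The adversary in Theorem 5 watches the player only to decide when to stop. If the budgets must be respected in *every* round, Propositions 2 and 4 show that Theorem 5 holds unchanged for oblivious adversaries.

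If only the final regret counts, obliviousness does help the player. Following one uniformly random expert throughout gives $V_T^{\rm obl}(1,1)\le\frac12$, whereas $V_T(1,1)\to1$. For equal budgets the gain is bounded, even when the probabilities are exponentially small.

**Theorem 7.** *There is a universal $\kappa>0$ such that, for all integers $1\le r\le\kappa T$,*
$$\kappa\,V_T(r,r)\le V_T^{\rm obl}(r,r)\le V_T(r,r).$$

The proof is in Appendix A.

## 6 Optimal Tails for More than Two Experts

**Theorem 8.** *For every $\varepsilon\in(0,1)$ there is $K$, depending only on $\varepsilon$, with the following property. Let $n\ge2$, and let $1\le r_1\le\dots\le r_n$ be integers satisfying*
$$r_2\le T/K\qquad\text{and}\qquad r_j\ge K\sqrt{T\ln j}\quad\text{for all } j\ge2.$$
*Then*
$$\exp\Big(-(2+\varepsilon)\frac{r_1r_2}T\Big)\le V_T(r_1,\dots,r_n)\le\exp\Big(-(2-\varepsilon)\frac{r_1r_2}T\Big).$$
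*The upper bound is attained with $O(n)$ arithmetic operations and evaluations of elementary functions per round.*

The theorem allows every value of $r_1$ from $1$ to $r_2$. The classical random-costs argument shows that its condition on the other budgets has the right order.

**Proposition 9.** *There is a universal $c>0$ such that, for integers $1\le r_1\le\dots\le r_n$ with $V_T(r_1,\dots,r_n)\le\frac14$, we have $r_j\ge c\min\{T,\sqrt{T\ln j}\}$ for all $j\ge2$.*

*Proof.* The adversary may give experts $3,\dots,n$ the costs of expert 2. By Theorem 5 and Lemma 1, if $r_1+r_2\le T$ then
$$V_T(r_1,\dots,r_n)\ge\exp\Big(-\frac{2r_1r_2}{T+1-r_1-r_2}\Big).\tag{3}$$
We may assume $r_j\le T/4$. Then (3) gives $r_j^2\ge r_1r_2\ge T/4$.

Now let all costs be independent fair bits. The player pays at least $T/2$ with probability at least $\frac12$. By the standard lower bound on binomial tails, each expert independently pays at most $T/2-r_j$ with probability $q\ge c_0e^{-r_j^2/(c_0T)}$, where $c_0>0$ is universal. Considering the first $j$ experts gives $\frac14\ge\frac12-e^{-jq}$. Hence $\ln j\le r_j^2/(c_0T)+O(1)$, and the bound $r_j^2/T\ge\frac14$ absorbs the constant. ∎

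### 6.1 Two Auxiliary Strategies

The first strategy handles experts with large budgets. It is the exponential potential of Luo and Schapire (2014), with one learning rate per expert as in Gaillard et al. (2014).

**Lemma 10.** *For any budgets $\rho_j>0$ there are a strategy and a nonnegative supermartingale $(\Phi_t)$ such that $\Phi_0\le\sum_je^{-\rho_j^2/(2T)}$, and $\Phi_T\ge1$ if the strategy fails.*

*Proof.* Set $\eta_j:=\rho_j/T$ and
$$w_t(j):=e^{\eta_j(R_t(j)-\rho_j)}(\cosh\eta_j)^{T-t},\qquad \Phi_t:=\sum_jw_t(j).$$
Follow expert $j$ with probability $p_j\propto w_{t-1}(j)\tanh\eta_j$. For $x_j:=\ell_t(I_t)-\ell_t(j)\in[-1,1]$, convexity of the exponential gives $w_t(j)\le w_{t-1}(j)(1+x_j\tanh\eta_j)$. Since $\sum_jp_jx_j$ has conditional mean zero, $\Phi$ is a supermartingale. The bound on $\Phi_0$ follows from $\cosh\eta\le e^{\eta^2/2}$, and failure makes some $w_T(j)\ge1$. ∎

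The second strategy handles budgets of comparable size. It samples in proportion to the gradient of a smoothed version of $\min_{i\ne j}\sqrt{a_ia_j}$, where $a_i$ is the remaining budget of expert $i$. The variance of this potential does not grow with the number of experts. The proof is in Appendix B.

**Lemma 11.** *For $\alpha\in(0,\frac1{10})$ and $\theta\in(0,1]$ there is $K_0$ with the following property. If real budgets $r_1\le\dots\le r_n$ satisfy $r_1\ge\theta r_2$ and $K_0\sqrt{T\ln n}\le r_2\le T/K_0$, then a strategy with $O(n)$ time per round fails with probability at most $\exp(-2(1-9\alpha)r_1r_2/T)$.*

### 6.2 Combining the Strategies

We will run $\mathcal A_{T+1}$ on two virtual experts, each of which is itself a strategy. All components use independent fresh draws, so each one faces a legitimate adaptive adversary. The total regret to expert $j$ is the regret of $\mathcal A_{T+1}$ to a virtual expert, plus that virtual expert's regret to $j$.

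*Proof of Theorem 8.* The lower bound follows from (3) for large $K$. For the upper bound, put
$$\alpha:=\varepsilon/24,\qquad\theta:=\alpha^2/8,\qquad E:=2r_1r_2/T.$$
We show that the failure probability is at most $e^{-(1-12\alpha)E}$. Throughout, $K$ is large in terms of $\alpha$. Note that $T\ge K$.

**Case 1: $r_1\le\theta r_2$.** Run Lemma 10 on experts $2,\dots,n$ with $\rho_j=\alpha r_j$. Splitting each exponent in half gives
$$\Phi_0\le e^{-\alpha^2r_2^2/(4T)}\sum_{j\ge2}j^{-\alpha^2K^2/4}\le\alpha e^{-E}.$$
Run $\mathcal A_{T+1}$ on expert 1 and this strategy, with budgets $r_1$ and $(1-\alpha)r_2$. If both components succeed, all the budgets $r_j$ are respected. The process of Proposition 4 has $W_0\le e^{-E'}$, where
$$E':=\frac{2(1-\alpha)r_1r_2}{T+3}\in\big[(1-\alpha)^2E,\ E\big].$$

We claim that $(1-W_t)^+(1-\Phi_t)^+$ is a submartingale. Condition first on the history, on $\ell_t$, and on the inner strategy's draw. This fixes $\Phi_t$, and by Jensen's inequality the conditional mean of $(1-W_t)^+$ is at least $(1-W_{t-1})^+$. Averaging over the inner draw and $\ell_t$, and applying Jensen's inequality again, proves the claim.

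At time $T$ this product is at most 1, and it vanishes on failure. The failure probability is therefore at most
$$1-(1-e^{-E'})(1-\alpha e^{-E})\le e^{-E'}(1+\alpha E')\le e^{-(1-\alpha)^3E}.$$

**Case 2: $r_1>\theta r_2$.** Let $A:=8/\alpha$, and let $n'\ge2$ be the last index with $r_{n'}\le Ar_2$. Then $r_2\ge(K/A)\sqrt{T\ln n'}$. We use three components.

* Run Lemma 11 on experts $j\le n'$ with budgets $(1-\alpha)r_j$. It fails with probability at most $e^{-(1-11\alpha)E}$.
* Run Lemma 10 on experts $j>n'$ with budgets $r_j/2$. It fails with probability at most $e^{-A^2r_2^2/(16T)}\sum_{j\ge2}j^{-K^2/16}\le e^{-E}$.
* Run $\mathcal A_{T+1}$ on these two strategies with budgets $\alpha r_1$ and $Ar_2/2$. It fails with probability at most $e^{-8r_1r_2/(T+3)}\le e^{-E}$.

If $n'=n$, we use only the first component. When all components succeed, the regret to an expert $j\le n'$ is below $\alpha r_1+(1-\alpha)r_j\le r_j$. The regret to an expert $j>n'$ is below $Ar_2/2+r_j/2\le r_j$.

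The failure probability is thus at most $3e^{-(1-11\alpha)E}$. This is at most $e^{-(1-12\alpha)E}$, because $E\ge2\theta K^2\ln2$. ∎

We have not determined the exact value for three or more experts, or the exact constant in Theorem 7.

## Appendix A. Missing Proof for Section 5

*Proof of Theorem 7.* Only the first inequality needs proof. We show that $V_T^{\rm obl}(r,r)=\Omega(U_T(r,r))$ when $T$ is even and $r/T$ is below a small constant. This suffices. Indeed, for general $T$ and $h:=\lfloor T/2\rfloor$, we have $V_T^{\rm obl}\ge V_{2h}^{\rm obl}$ and
$$V_T(r,r)\le V_{2h+1}(r,r)=U_{2h+2}(r,r)=\frac{(h+1)^2}{(h+1)^2-r^2}\,U_{2h}(r,r)\le\tfrac43\,U_{2h}(r,r).$$

Below, $c$ and $C$ denote positive universal constants, and $C$ may change between lines. We use two standard estimates for a simple symmetric random walk $S$ started at zero:
$$\Pr(S_\tau=z)\le\frac C{\sqrt\tau}\,e^{-z^2/(4\tau)}\quad(\tau\ge1),\qquad\quad \Pr(S_\tau\le-5\sqrt\tau)\ge c\quad(\tau\ge\tau_0).\tag{4}$$

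**Setup.** Let $T$ be even, and fix a player that fails with probability at most $\delta$ on every fixed cost sequence. Padding with zero costs shows that $\Pr(\operatorname{Regret}(t)\ge r)\le\delta$ for every $t\le T$ and every fixed sequence.

Draw the costs independently and uniformly from $\{(0,1),(1,0)\}$, and put $Z_t:=a_t+b_t$ and $D_t:=b_t-a_t$. By (1), $Z$ is a simple symmetric random walk from $2r$, and each increment is independent of the preceding history. The process $D$ is such a walk from $0$, and it is determined by the costs. Since $\operatorname{Regret}(t)\ge r$ exactly when $Z_t\le|D_t|$, every event $A$ determined by the costs satisfies
$$\Pr\big(A\cap\{Z_t\le|D_t|\}\big)\le\delta\Pr(A).\tag{5}$$

Let $\mu:=2r/T$ and $m:=\lceil8/\mu^2\rceil$, so that $\sqrt8\le\mu\sqrt m\le3$. Since $r/T$ is small, both $m$ and $T$ are at least $\tau_0$. If $m>T$, then $2r\le3\sqrt T$, and (4) and (5) give $\delta\ge\Pr(Z_T\le0)\ge c$. So assume $m\le T$.

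**Typical paths.** Put $J:=\lfloor T/m\rfloor$ and $t_j:=\max\{T-jm,0\}$. Given $Z_T=0$, the variable $Z_{T-\tau}$ is the sum of the first $\tau$ terms of a uniformly shuffled list of $T$ signs with mean $\mu$. The averages $Z_{T-\tau}/\tau$ form a reverse martingale, whose variance at $\tau=m$ is at most $1/m$.

By Doob's maximal inequality, these averages stay within $\mu/2$ of $\mu$ for all $\tau\ge m$ with conditional probability at least $1-4/(m\mu^2)\ge\frac12$. Hence the event
$$\mathcal G:=\{\,j\sqrt m\le Z_{t_j}\le5j\sqrt m\ \text{ for all } 1\le j\le J\,\}$$
satisfies $\Pr(Z_T=0)\le2\Pr(\mathcal G\cap\{Z_T=0\})$.

**Decomposition.** For $1\le j\le J+1$ let $A_j:=\{|D_{t_j}|\le5j\sqrt m\}$. Then
$$\Pr(A_j)\le Cj\sqrt{m/T}.$$
This follows from (4) when $t_j\ge T/2$. Otherwise $jm>T/2$, and the bound is trivial. Define
$$H_0:=A_1\cap\{Z_{t_1}\le5\sqrt m\},\qquad H_j:=A_{j+1}\cap\{j\sqrt m\le Z_{t_j}\le|D_{t_j}|\}\quad(1\le j\le J).$$

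These events cover $\mathcal G$. If $Z_{t_j}>|D_{t_j}|$ for all $1\le j\le J$, then $H_0$ holds. Otherwise take the largest $j\le J$ with $Z_{t_j}\le|D_{t_j}|$. Either $j=J$ and $D_{t_{j+1}}=0$, or $|D_{t_{j+1}}|<Z_{t_{j+1}}\le5(j+1)\sqrt m$. In both cases $H_j$ holds.

For $j\ge1$, (5) gives $\Pr(H_j)\le\delta\Pr(A_{j+1})$. For $j=0$, (4) and (5) give
$$c\Pr(H_0)\le\Pr(A_1\cap\{Z_T\le0\})\le\delta\Pr(A_1).$$
The event $H_0$ is determined at time $t_1$, and $H_j$ is determined at time $t_j$ for $j\ge1$. So (4) yields $\Pr(Z_T=0\mid H_j)\le Cm^{-1/2}e^{-j/4}$ for all $j\ge0$. Summing,
$$\Pr(Z_T=0)\le\frac{C\delta}{\sqrt T}\sum_{j\ge0}(j+1)e^{-j/4}\le\frac{C\delta}{\sqrt T}.$$
Finally, $\Pr(Z_T=0)=U_T(r,r)\Pr(S_T=0)\ge U_T(r,r)/\sqrt{2T}$. Thus $\delta=\Omega(U_T(r,r))$. ∎

## Appendix B. Missing Proof for Section 6

We use the following form of Freedman's inequality (Freedman, 1975). If martingale differences satisfy $|\xi_t|\le\Delta$ and their conditional variances sum to at most $v$, then for $x>0$,
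$$\Pr\Big(\sum_t\xi_t\le-x\Big)\le\exp\Big(-\frac{x^2}{2v+2\Delta x/3}\Big).$$

*Proof of Lemma 11.* Set
$$\rho:=\sqrt{r_1r_2},\qquad B:=r_2/\alpha,\qquad k:=(2\ln n)/\alpha,\qquad \psi(x):=\frac{xB}{x+B}.$$
The function $\psi$ is increasing, and $\psi(x)\le\min\{x,B\}$. Its logarithm $f:=\ln\psi$ satisfies $0<f'(x)\le1/x$ and $|f''(x)|\le1/x^2$.

For a vector $a\in(0,\infty)^n$ of remaining budgets, write $\psi_i:=\psi(a_i)$ and define
$$G(a):=\Big(\sum_{i<j}(\psi_i\psi_j)^{-k/2}\Big)^{-1/k}.$$
By the choice of $k$,
$$e^{-\alpha}\min_{i<j}\sqrt{\psi_i\psi_j}\ \le\ G(a)\ \le\ \min_{i<j}\sqrt{\psi_i\psi_j}\ \le\ B.\tag{6}$$
Since $\psi(x)\ge x/(1+\alpha)$ for $x\le r_2$, the initial value of $G$ is at least $(1-2\alpha)\rho$.

Until $G$ first falls below $\alpha\rho$, the player follows expert $i$ with probability proportional to $w_i:=\partial_iG(a)$. During this period, (6) gives
$$a_i\ge G(a)^2/B\ge\alpha^3r_1=:\lambda\qquad\text{for all } i.$$
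For large $K_0$ we have $\lambda\ge2$. The budgets are therefore still positive one round later, and failure requires $G$ to fall below $\alpha\rho$.

Let $\pi_{ij}\propto(\psi_i\psi_j)^{-k/2}$ be a probability distribution on unordered pairs, and put $\pi_i:=\sum_{j\ne i}\pi_{ij}$. Then
$$\sum_i\pi_i=2,\qquad w_i=\tfrac12\,G(a)\,\pi_if'(a_i).$$
All the $w_i$ can be computed in $O(n)$ time, because $\pi_i\propto\psi_i^{-k/2}\big(\sum_j\psi_j^{-k/2}-\psi_i^{-k/2}\big)$.

**First-order term.** A round changes $a$ by the vector $d$ with $d_i=\ell(i)-\ell(I)\in[-1,1]$. Given the history and $\ell$, the variable $\xi:=\langle w,d\rangle$ has mean zero, and
$$|\xi|\le\sum_iw_i\le\frac B\lambda\le\frac1{\alpha^4\theta}=:\Delta .$$
Its variance is $\sum_{i<j}w_iw_j(\ell(i)-\ell(j))^2$. This is convex in $\ell$, so it is maximized when $\ell$ is the indicator of some set $S\subseteq[n]$. Using $f'(a_i)\le1/\psi_i$ and (6),
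$$\operatorname{Var}\xi\le\frac14\sum_{i\in S,\ j\notin S}\pi_i\pi_j\frac{G(a)^2}{\psi_i\psi_j}\le\frac14\Big(\sum_{i\in S}\pi_i\Big)\Big(\sum_{j\notin S}\pi_j\Big)\le\frac14 .$$

**Second-order term.** On the segment $a+sd$ with $s\in[0,1]$, every coordinate is at least $\lambda/2$. The functions $u_{ij}(s):=\frac12\big(f(a_i+sd_i)+f(a_j+sd_j)\big)$ therefore satisfy $|u_{ij}'|\le2/\lambda$ and $|u_{ij}''|\le4/\lambda^2$. Differentiating $\ln G=-\frac1k\ln\sum_{i<j}e^{-ku_{ij}}$ twice in $s$ gives
$$(\ln G)''=\mathbb E_\pi[u'']-k\operatorname{Var}_\pi(u')\ge-\frac{4(k+1)}{\lambda^2}.$$
Since $G''\ge G\cdot(\ln G)''$ and $G\le B$, Taylor's theorem yields
$$G(a+d)\ge G(a)+\xi-\gamma,\qquad \gamma:=\frac{2B(k+1)}{\lambda^2}.$$
For large $K_0$,
$$T\gamma\le\frac{8T\ln n}{\alpha^8\theta^2r_2}\le\frac{8r_2}{\alpha^8\theta^2K_0^2}\le\alpha\rho .$$

**Conclusion.** Let $\xi_t$ be the first-order term in round $t$, set to zero once $G$ has fallen below $\alpha\rho$. On failure,
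$$\alpha\rho>(1-2\alpha)\rho+\sum_t\xi_t-\alpha\rho,$$
so $\sum_t\xi_t\le-x$ with $x:=(1-4\alpha)\rho$. Since $x\le r_2\le T/K_0$, we have $2\Delta x/3\le\alpha T/2$ for large $K_0$. Freedman's inequality with $v=T/4$ bounds the failure probability by
$$\exp\Big(-\frac{2(1-4\alpha)^2\,r_1r_2}{(1+\alpha)T}\Big)\le\exp\Big(-\frac{2(1-9\alpha)\,r_1r_2}T\Big).\qquad ∎$$
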